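\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\til}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\newcommand{\frbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{\small #1}}\par\medskip}

\title{Tight Regret Bounds for Dynamic Interventions\\ in Markovian Financial Networks}
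\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic Eisenberg--Noe model of Papachristou, Banerjee and Kleinberg, in which unpaid debts roll over and a planner spends a budget in every round to maximize total payments. The control problem is high-dimensional and non-convex, and extra cash can reduce later payments. We show that its long-run optimum is nevertheless given by a static linear program. In every time-homogeneous finite-state Markov environment, a policy that knows neither the environment nor the horizon $T$ has expected regret $O(\sqrt T)$ against a planner who sees the future and may also delay payments. This rate is tight in the worst case. When the budget and caps are integral, discrete interventions attain it.

Suppose further that the chain is irreducible, the static program is non-degenerate, and the banks left in default owe their creditors in fixed proportions. Then a second policy, which knows the mean network and $T$, has expected regret bounded independently of $T$. Neither of the last two conditions can be dropped. We also prove that, for irreducible chains, the round-by-round policy proposed for this model earns asymptotically at least half of the optimum, and no more in the worst case. Finally, if cash arrives in whole units and the external share of new debts is bounded below, payments can be rounded online to integers with total error independent of $T$.
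\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.} Most of what is known about rescuing a financial network concerns a single clearing date. In the model of Eisenberg and Noe (EN) \cite{EN01}, the best fractional use of a budget on that date is the solution of a linear program. In practice a regulator acts repeatedly. New obligations keep arriving, old ones remain due, and today's intervention changes who will owe what tomorrow.

Papachristou, Banerjee and Kleinberg \cite{PBK22} model this as a Markov Decision Process (MDP). Liabilities and assets follow a Markov chain, banks pay their creditors pro rata, and a planner distributes a fresh budget in each round. The problem is difficult for three reasons. The state records a debt for every pair of banks. The proportions in which a bank pays depend on its whole history, so the feasible trajectories form a non-convex set. The dynamics are also not monotone: a bank that is helped early may pay a creditor who has no use for the money yet and who runs short later.

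The algorithm of \cite{PBK22} maximizes payments one round at a time. That paper asks how policies under which banks pay as much as they can compare with the global optimum, how the global optimum can be found, whether its guarantee for discrete interventions can be improved, and whether payments can be rounded at a small loss. We answer the first three questions for long horizons in Markov environments, and the fourth without any stochastic assumption.

\head{Our Technical Contributions.} We measure regret against the global optimum in hindsight, which chooses the payments as well as the interventions. Let $\beta<1$ be the largest share of a bank's mean liabilities that is owed to other banks.

\begin{compactenum}
\item \emph{The dynamic problem reduces to a static one} (Theorem~\ref{thm:static}). On every sample path, and for all banks at once, no trajectory pays more than a static EN network given the same average intervention, and a constant intervention pays no less than that network. Both statements hold up to the cumulative fluctuation of the input, multiplied once by the network's Leontief inverse.

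\item \emph{A policy with optimal worst-case regret} (Theorems~\ref{thm:regret}, \ref{thm:discrete} and~\ref{thm:lower}). A policy that solves $O(\log T)$ static programs and has no prior information achieves regret $O(\sqrt T)$ in every time-homogeneous finite-state Markov environment. For irreducible chains the bound is $31\sigma\sqrt T/(1-\beta)$, where $\sigma$ measures the volatility of the input. It is tight up to an absolute constant. Discrete interventions add only $O(\log T)$.

\item \emph{Bounded regret} (Theorems~\ref{thm:bounded} and~\ref{thm:lower}). For an irreducible finite chain with known mean and horizon, regret $O(1)$ is attainable if the static program is non-degenerate and the banks left in default have fixed liability proportions. The proportions of all other banks may fluctuate. If either condition is removed, regret $\Omega(\sqrt T)$ can be unavoidable.

\item \emph{Integral payments} (Theorem~\ref{thm:integral}). Any trajectory with integral cash can be rounded online. The error depends only on the number of links and on the smallest external share of new liabilities.

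\item \emph{The value of the myopic policy} (Theorem~\ref{thm:myopic}). Over irreducible finite chains, the long-run approximation ratio of round-by-round maximization is exactly $1/2$. In particular, the claim in \cite[Theorem~1]{PBK22} that this procedure estimates the optimal value does not hold in general. We do not use that theorem.
\end{compactenum}

\medskip
Two observations drive the reduction. Under pro-rata payment, a bank's unpaid debt is always a convex combination of \emph{suffixes} of its liability sequence. This limits what any planner can gain from the non-convexity. To deal with non-monotonicity, we bound the cash that a bank wastes in terms of its \emph{largest lead} over the static payment schedule and the largest leads of its debtors. When these bounds are propagated through the network, the leads enter with a favorable sign and can be dropped.

\subsection{Related Work}

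\noindent\textbf{Static Interventions.} Fractional interventions in the EN model are studied by Demange \cite{Dem18} and by Ahn and Kim \cite{AK19}, and discrete ones by Papachristou and Kleinberg \cite{PK22}. Our static program is the standard one, and its dual prices are Demange's threat indices. The parameter $\beta$ is the financial connectivity of Glasserman and Young \cite{GY15}. Cs\'oka and Herings \cite{CH18} study static clearing in whole units.

\head{Dynamic Clearing and Control.} The closest work is \cite{PBK22}, whose model we use. Banerjee, Bernstein and Feinstein \cite{BBF25} analyze roll-over dynamics without a planner, in which banks keep their surplus. They show that the timing of obligations can make the outcome differ from the static one. Theorem~\ref{thm:static} also holds when surplus is kept, and it bounds this difference. Capponi and Chen \cite{CC15} compare heuristic rescue policies in a multi-period model. Calafiore, Fracastoro and Proskurnikov \cite{CFP22} and Barratt and Boyd \cite{BB23} obtain convex control problems by fixing the payment proportions or by dropping the pro-rata rule.

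Leon and Etesami \cite{LE26} recently proved regret $O(\sqrt T\log T+V_T)$ for liquidity injection under adversarial shocks, where $V_T$ is the total variation of the network. Their costs are quadratic, their injections are unconstrained, and their benchmark is a class of linear controllers. They list budgets and stochastic shocks as future directions. The models differ, so their bound and ours are not directly comparable. We know of no earlier sublinear regret bound for the model of \cite{PBK22}.

\head{Queueing Networks and Online Allocation.} The EN equation has the form of the traffic equation of an overloaded queueing network \cite{CM91}; see \cite{CWY21} for a financial model built on this connection. Fluid limits for such networks rest on the reflection map of Harrison and Reiman \cite{HR81}, with reflection matrix $I-A^\top$. In our setting the matrix is the \emph{inverse} of $I-A^\top$ even when $A$ is constant, and in general $A$ depends on the control. We therefore argue directly, borrowing the classical device of looking at the last time a queue was empty. Bounded regret is known for other online allocation problems \cite{JK12,VB21}, and our use of non-degeneracy follows \cite{JK12}. The idea of a safety stock comes from queueing control \cite{BW01}. Our rounding of interventions is the proportionate-progress argument of \cite{BCPV96}.

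\section{Setting}\label{sec:setting}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Inequalities, absolute values, minima $x\wedge y$ and positive parts $x^+$ of vectors are taken coordinate-wise. Subscripts by sets denote subvectors and submatrices. Throughout, $\|\cdot\|$ is the $1$-norm.

\subsection{Clearing Over Time}

There are $n$ banks. The environment in round $t$ is $U(t)=(b(t),c(t),\ell(t))$. It gives bank $i$ new external liabilities $b_i(t)>0$, new liabilities $\ell_{ij}(t)\ge0$ to each bank $j$, and cash $c_i(t)\ge0$. Let $h_i(t)=b_i(t)+\sum_j\ell_{ij}(t)$.

The \emph{arrears} $q_i(t)$ are what bank $i$ still owes after round $t$, and $q_{ij}(t)$ is the part owed to $j$. They are zero at $t=0$. The total liabilities and the relative liability matrix $A(t)$ in round $t$ are
\[
P_i(t)=q_i(t-1)+h_i(t),\qquad a_{ij}(t)=\frac{q_{ij}(t-1)+\ell_{ij}(t)}{P_i(t)} .
\]
The planner chooses an intervention $Z(t)$ from $\cZ=\{z:\zero\le z\le L,\ \one^\top z\le B\}$. A payment vector $\til P(t)$ is \emph{feasible} if
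\begin{equation}\label{eq:feasible}
\zero\le\til P(t)\le P(t)\wedge\big(A(t)^\top\til P(t)+c(t)+Z(t)\big).
\end{equation}
Payments are pro rata, so $q_i(t)=P_i(t)-\til P_i(t)$ and $q_{ij}(t)=a_{ij}(t)q_i(t)$. Unspent cash is not carried over. Clearing is \emph{maximal} if the upper bound in \eqref{eq:feasible} is an equality. The rows of $A(t)$ sum to less than one, so there is exactly one maximal vector, and it dominates every feasible one \cite{EN01}. We write $Q(t)=\sum_{s\le t}\til P(s)$ and $W(t)=\sum_{s\le t}Z(s)$. The reward is $\one^\top Q(T)$.

\subsection{Policies and Benchmarks}

A \emph{policy} chooses $Z(t)$ after seeing $U(1),\dots,U(t)$, and the banks then clear maximally. For a realized environment, $\OPT_T$ is the largest reward over all sequences of interventions in $\cZ$ and feasible payments. This is the global optimum of \cite{PBK22}. Let $\OPT^{\rm mc}_T\le\OPT_T$ be the same maximum restricted to maximal clearing. The \emph{regret} of a policy is
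\[
\Reg_T=\OPT_T-\one^\top Q(T).
\]
A bound on $\E[\Reg_T]$ also bounds the policy's distance from the value of the MDP, and the price of maximal clearing $\E[\OPT_T-\OPT_T^{\rm mc}]$.

\subsection{The Static Network}

A \emph{reference network} is a triple $(\bar b,\bar c,\bar\ell)$ with $\bar b>\zero$ and $\bar c,\bar\ell\ge0$. Put
\[
\bar h_i=\bar b_i+\sum_j\bar\ell_{ij},\quad \bar a_{ij}=\frac{\bar\ell_{ij}}{\bar h_i},\quad \beta=\max_i\sum_j\bar a_{ij},\quad \Gamma=\bar A^\top,\quad M=(I-\Gamma)^{-1}=\sum_{k\ge0}\Gamma^k .
\]
Then $M\ge0$ and $\one^\top M\le\one^\top/(1-\beta)$. For $z\ge\zero$, the static clearing vector $p(z)$ is the unique solution of $p=\bar h\wedge(\Gamma p+\bar c+z)$. The \emph{static program} is
\begin{equation}\label{eq:lp}
v^*=\max_{z\in\cZ}\one^\top p(z)=\max\big\{\one^\top p:\ p\le\bar h,\ (I-\Gamma)p\le\bar c+z,\ z\in\cZ\big\}.
\end{equation}

Let $e_{ij}(t)=\ell_{ij}(t)-\bar a_{ij}h_i(t)$. We say that bank $i$ has \emph{fixed proportions} if $e_{ij}(t)=0$ for all $j$ and $t$. For a scalar sequence $x$, put $\dev_T(x)=\max_{t\le T}|\sum_{s\le t}x(s)|$. The \emph{discrepancy} of a sample path from the reference network is the vector
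\[
d_j(T)=\dev_T(h_j-\bar h_j)+\dev_T(c_j-\bar c_j)+\sum_i\dev_T(e_{ij}).
\]
It does not depend on any decision. The \emph{volatility} of a random environment is $\sigma=\sup_{t\ge1}\E\|d(t)\|/\sqrt t$.

A \emph{finite chain} is an environment that is a time-homogeneous Markov chain with finitely many states and any initial distribution. For an irreducible finite chain or an i.i.d.\ environment, the reference network is the stationary mean of $U(t)$, which we call the \emph{mean network}. Asymptotic notation refers to $T\to\infty$ for a fixed instance.

\section{Long-Run Intervention with Continuous Controls}\label{sec:continuous}

Our first result makes no probabilistic assumption.

\begin{theorem}[Static equivalence]\label{thm:static}
Fix any sample path and any reference network.
\begin{compactenum}
\item Every trajectory of interventions and feasible payments satisfies
\[
Q(T)\le T\,p\big(W(T)/T\big)+M\,d(T).
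\]
\item Let $z\in\cZ$. Suppose that clearing is maximal in rounds $t_0+1,\dots,t_1$, and that $|W(t)-W(t_0)-(t-t_0)z|\le\rho\one$ in each of these rounds. Then, after any feasible history up to $t_0$,
\[
Q(t_1)-Q(t_0)\ge(t_1-t_0)\,p(z)-M\big(4d(t_1)+2\rho\one\big).
\]
\end{compactenum}
\end{theorem}

Take any trajectory, replace its interventions by their time average, and let the banks clear maximally. By the theorem, the total payment of each bank $j$ falls by at most $5(Md(T))_j$. It thus suffices to find a good constant intervention, and this can be learned along the way.

\frbox{\textbf{Algorithm 1:} \emph{Intervening on the Average Network}

\smallskip
For $k=0,1,2,\dots$
\begin{compactenum}
\item In round $2^k$, form the average of $U(1),\dots,U(2^k)$.
\item Solve the static program \eqref{eq:lp} for this average network, and let $z_k$ be an optimal intervention.
\item Play $Z(t)=z_k$ in the rounds $2^k\le t<2^{k+1}$.
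\end{compactenum}}

\begin{theorem}[Regret]\label{thm:regret}
Algorithm 1 has the following guarantees.
\begin{compactenum}
\item For every sample path, every reference network and every $T$,
\[
\Reg_T\le\frac{7}{1-\beta}\sum_{k=0}^{\lfloor\log_2T\rfloor}\big\|d(\min\{2^{k+1},T\})\big\| .
\]
\item $\E[\Reg_T]\le31\,\sigma\sqrt T/(1-\beta)$. The volatility $\sigma$ is finite for irreducible finite chains and for i.i.d.\ environments with finite variances.
\item $\E[\Reg_T]=O(\sqrt T)$ for every finite chain, irreducible or not.
\end{compactenum}
\end{theorem}

In a stationary ergodic environment with finite mean, $d(T)=o(T)$ almost surely, so part 1 gives $\Reg_T=o(T)$ there as well. All proofs are in Appendix~\ref{sec:proofs}.

\section{Discrete Controls and Discrete Payments}\label{sec:discrete}

Suppose that $B$ and $L$ are integral and that the planner must choose from $\cZ_d=\cZ\cap\mathbb Z^n$. The guarantee stated for this case in \cite{PBK22} is a factor of one minus the worst-case connectivity. Over a long horizon no constant factor needs to be lost, because Theorem~\ref{thm:static} only looks at cumulative interventions.

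\begin{theorem}[Discrete interventions]\label{thm:discrete}
If $B$ and $L$ are integral, Algorithm 1 can be implemented deterministically with interventions in $\cZ_d$, using additional time polynomial in $n$, $T$ and the input size. The bounds of Theorem~\ref{thm:regret}, still against the fractional benchmark, increase by at most $2n(1+\log_2T)/(1-\beta)$.
\end{theorem}

In applications such as ridesharing, the payments are indivisible too. Call $(i,j)$ a \emph{link} if $i$ ever owes money to $j$, counting the external sector as creditor $0$.

\begin{theorem}[Discrete payments]\label{thm:integral}
Consider any feasible trajectory on a network with $m$ links. Suppose that every $c(t)+Z(t)$ is integral, and that $\sum_j\ell_{ij}(t)\le\beta_{\max}h_i(t)$ for all $i,t$, where $\beta_{\max}<1$. There is an online rule that makes integral payments along the links, such that in every round:
\begin{compactenum}
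\item no bank pays more than its cash, its intervention and its integral receipts in that round;
\item on each link, the cumulative integral payment is at most the cumulative fractional payment;
\item the differences in part 2 sum, over all links, to at most $2m/(1-\beta_{\max})$.
\end{compactenum}
\end{theorem}

\section{Intervention with Bounded Regret}\label{sec:bounded}

The benchmark and the policy see the same shocks, so regret can be much smaller than the fluctuation of the input. Let $v(h,c)$ be the value of the linear program in \eqref{eq:lp} with $(\bar h,\bar c)$ replaced by arbitrary $h,c\in\mathbb R^n$ and with $\Gamma$ unchanged. The variable $p$ has no sign constraint, so this value is finite. By duality,
\begin{equation}\label{eq:dual}
v(h,c)=\min\Big\{\alpha^\top h+\mu^\top c+\max_{z\in\cZ}\mu^\top z:\ \alpha,\mu\ge\zero,\ \alpha+(I-\bar A)\mu=\one\Big\}.
\end{equation}

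\begin{assumption}[Non-degeneracy]\label{as:nondeg}
For some $\eta>0$, the function $v$ is affine on the set of $(h,c)$ with $|h-\bar h|\le\eta\one$ and $|c-\bar c|\le\eta\one$.
\end{assumption}

The function $v$ is piecewise linear. For given $\bar A$, $B$ and $L$, the assumption therefore holds for all $(\bar h,\bar c)$ outside finitely many hyperplanes. The gradient $(\alpha,\mu)$ of $v$ at $(\bar h,\bar c)$ is optimal in \eqref{eq:dual} throughout the neighborhood. Since $\alpha+\mu\ge\one$, it splits the banks into three classes:
\[
\cS=\{j:\mu_j=0\},\qquad \cR=\{j:\alpha_j>0,\ \mu_j>0\},\qquad \cD=\{j:\alpha_j=0\}.
\]
Banks in $\cS$ are \emph{safe} and have cash to spare. Banks in $\cR$ are \emph{rescued} and break even exactly. Banks in $\cD$ are \emph{left in default}. Put $\cN=\cR\cup\cD$.

\begin{assumption}[Proportions of defaulting banks]\label{as:fixed}
Every bank in $\cD$ has fixed proportions.
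\end{assumption}

This is weaker than the convexity condition of \cite{PBK22}, which asks for fixed proportions at every bank. It is vacuous when $\cD$ is empty.

A rescued bank with no arrears wastes any surplus that chance brings it. Our policy therefore keeps a stock of arrears at each rescued bank and runs it down by the horizon. Define the net outflow $f$, the virtual arrears $x_\cN$ and the target $\varphi$ by
\begin{gather*}
f_j(t)=h_j(t)-\sum_i\ell_{ij}(t)-c_j(t)-Z_j(t),\\
x_\cN(t)=(I-\Gamma_{\cN\cN})^{-1}\sum_{s\le t}f_\cN(s),\qquad
\varphi(t)=\frac\eta2\min\{t,T-t\}.
\end{gather*}

\frbox{\textbf{Algorithm 2:} \emph{Intervening with a Safety Stock of Arrears}

\smallskip
In each round $t\in[T]$:
\begin{compactenum}
\item Start from $(h',c')=(\bar h,\bar c)$. Lower $c'_j$ by $\eta$ for $j\in\cS$, and lower $h'_j$ by $\eta$ for $j\in\cD$.
\item For $j\in\cR$, raise $h'_j$ by $\eta$ if $x_j(t-1)>\varphi(t-1)$, and lower it by $\eta$ otherwise.
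\item Let $(p'(t),z'(t))$ be an optimal solution of the program $v(h',c')$.
\item With continuous controls, play $Z(t)=z'(t)$. With discrete controls, draw a fresh uniform $\theta\in[0,1)$ and play $Z_j(t)=\lfloor\theta+\sum_{i\le j}z'_i(t)\rfloor-\lfloor\theta+\sum_{i<j}z'_i(t)\rfloor$.
\end{compactenum}}

\begin{theorem}[Bounded regret]\label{thm:bounded}
Let the environment be an irreducible finite chain satisfying Assumptions~\ref{as:nondeg} and~\ref{as:fixed}. Then Algorithm 2 has $\E[\Reg_T]=O(1)$, with a constant that depends on the instance but not on $T$. This holds with continuous controls, and with discrete controls when $B$ and $L$ are integral.
\end{theorem}

The next theorem shows that Theorem~\ref{thm:regret} is tight and that neither assumption can be removed.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{compactenum}
\item For every $\beta\in[1/2,1)$ there is a two-state i.i.d.\ instance with four banks, connectivity $\beta$ and volatility $\sigma\le2$ that satisfies Assumption~\ref{as:nondeg} and has
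\[
\E[\OPT_T-\OPT^{\rm mc}_T]\ge\frac{\sqrt T}{111(1-\beta)}\qquad\text{whenever $4$ divides $T$.}
\]
\item There is a two-state i.i.d.\ instance with five banks, all with fixed proportions, in which every policy has $\E[\OPT^{\rm mc}_T-\one^\top Q(T)]=\Omega(\sqrt T)$. This includes randomized policies that know the distribution and $T$.
\end{compactenum}
\end{theorem}

Rescaling all amounts rescales $\sigma$ and the regret alike. So the worst-case regret and the worst-case price of maximal clearing are both $\Theta(\sigma\sqrt T/(1-\beta))$ for $\beta\ge1/2$. Part 2 shows that ignorance of the future alone can also cost order $\sqrt T$.

\section{Fairness Constraints}

The generalized Gini constraints of \cite{PBK22}, with weights $w_{ij}\ge0$ and a level $g$ that do not change over time, read
\[
\sum_{i,j}w_{ij}|z_i-z_j|\le g\sum_iz_i\sum_j(w_{ij}+w_{ji}).
\]
They cut out a polytope $\cZ_g\subseteq\cZ$. The proofs of Theorems~\ref{thm:static} and~\ref{thm:regret} use only that the action set is a fixed, non-empty, compact and convex set of non-negative vectors, so they apply to $\cZ_g$. Let $v_g^*$ be the value of \eqref{eq:lp} over $\cZ_g$. For an irreducible finite chain, the best fractional policy that is fair in every round earns $Tv_g^*\pm O(\sqrt T)$ in expectation. If $v_g^*>0$, the dynamic price of fairness therefore converges to the static ratio $v^*/v_g^*$. This argument does not cover weights that depend on $A(t)$.

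\section{Insights}

\noindent\emph{The cost of myopia.} The \emph{myopic policy} chooses $Z(t)\in\cZ$ to maximize $\one^\top\til P(t)$, with ties broken arbitrarily. It can spend its budget on debts that would have been paid soon anyway. In the long run this costs at most a factor of two, whatever the connectivity.

\begin{theorem}[Myopic policy]\label{thm:myopic}
In every irreducible finite chain, the myopic policy almost surely earns at least $\frac12\OPT_T-o(T)$. For every $\varepsilon>0$ there is a two-state i.i.d.\ instance with two banks, both with fixed proportions, in which its long-run reward is at most $\frac12+\varepsilon$ times that of a constant intervention.
\end{theorem}

\step{Which static network matters.} Long-run payments are given by the clearing vector of the mean network. This can be far from the mean of the one-round clearing vectors. A bank that owes $1$ per round and receives $k$ with probability $1/k$ pays $1/k$ on average in a single round, but pays at rate $1$ in the long run.

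\step{Payments versus defaults.} Under the hypotheses of Theorem~\ref{thm:bounded}, Algorithm 2 leaves each rescued bank with $O(1)$ expected arrears at the horizon. Yet the bank is free of arrears in only $O(1)$ rounds in expectation (see Step 4 of the proof). A policy that is nearly optimal for payments can thus be very poor by the number of rounds spent in default.

\section{Conclusion}

In a finite Markov environment, one static linear program determines the optimal dynamic reward up to $O(\sqrt T)$, once the chain has settled in a recurrent class. The gains from foresight, from delaying payments and from divisible interventions are all at most of this order. Under Assumptions~\ref{as:nondeg} and~\ref{as:fixed} they are bounded for irreducible chains.

Our guarantees are additive and say little about short horizons. Three questions remain. Can bounded regret be obtained without knowing the mean network? Which instances outside our two assumptions still admit it? And which policies minimize the time that banks spend in arrears?

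\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Let $H(t)$ and $C(t)$ be the cumulative sums of $h$ and $c$. The cumulative unspent cash is
\[
Y(t)=\sum_{s\le t}\big(A(s)^\top\til P(s)+c(s)+Z(s)-\til P(s)\big).
\]
It is non-negative and non-decreasing. Under maximal clearing, $Y_j$ increases only in rounds with $q_j(t)=0$.

\begin{lemma}[Arrears are mixtures of suffixes]\label{lem:suffix}
For every feasible trajectory, bank $i$ and time $t$, there is a probability vector $(\pi_0,\dots,\pi_t)$ such that
\[
q_i(t)=\sum_{\tau}\pi_\tau\sum_{\tau<s\le t}h_i(s)\qquad\text{and}\qquad q_{ij}(t)=\sum_{\tau}\pi_\tau\sum_{\tau<s\le t}\ell_{ij}(s)\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $w(s)=\prod_{s'=s}^t(1-\til P_i(s')/P_i(s'))$ be the unpaid fraction of the debts created in round $s$. Unrolling the dynamics gives $q_i(t)=\sum_sw(s)h_i(s)$ and $q_{ij}(t)=\sum_sw(s)\ell_{ij}(s)$. We have $0\le w(1)\le\dots\le w(t)\le1$. Set $w(0)=0$, $w(t+1)=1$ and $\pi_\tau=w(\tau+1)-w(\tau)$.
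\end{proof}

Define $r_{ij}(t)=q_{ij}(t)-\bar a_{ij}q_i(t)$ and $r_j(t)=\sum_ir_{ij}(t)$. By the lemma,
\begin{equation}\label{eq:r}
r_{ij}(t)=\sum_\tau\pi_\tau\sum_{\tau<s\le t}e_{ij}(s).
\end{equation}
By time $t$, bank $i$ has paid bank $j$ the amount $\sum_{s\le t}\ell_{ij}(s)-q_{ij}(t)=\bar a_{ij}Q_i(t)+\sum_{s\le t}e_{ij}(s)-r_{ij}(t)$. Substituting this into the definition of $Y$ gives the balance equation
\begin{equation}\label{eq:balance}
(I-\Gamma)Q(t)=C(t)+W(t)-Y(t)+E(t),\qquad E_j(t)=\sum_i\sum_{s\le t}e_{ij}(s)-r_j(t).
\end{equation}
By \eqref{eq:r}, $\sum_{s\le t}e_{ij}(s)-r_{ij}(t)$ is a convex combination of prefix sums of $e_{ij}$. Hence
\begin{equation}\label{eq:E}
|E_j(t)|\le\sum_i\dev_t(e_{ij}).
\end{equation}

If $\sum_j\ell_{ij}(t)\le\beta_{\max}h_i(t)$ for all $i,t$, then by Lemma~\ref{lem:suffix} the rows of every $A(t)$ sum to at most $\beta_{\max}$. Summing \eqref{eq:feasible} then gives $\one^\top\til P(t)\le(\|c(t)\|+B)/(1-\beta_{\max})$. In particular, \emph{in a finite chain the payments in one round are bounded by a constant}.

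\begin{lemma}\label{lem:martingale}
Let $U$ be an irreducible finite chain and let $F$ be a function of the state with stationary mean zero. Then $\sum_{s\le t}F(U(s))$ differs by a bounded amount from a martingale with bounded increments.
\end{lemma}

\begin{proof}
Let $\Pi$ be the transition matrix. By irreducibility, the range of $I-\Pi$ consists of the functions with stationary mean zero, so $F=\hat F-\Pi\hat F$ for some $\hat F$. The sum equals $\sum_{s=2}^t\big(\hat F(U(s))-\Pi\hat F(U(s-1))\big)+\hat F(U(1))-\Pi\hat F(U(t))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}

\noindent\emph{Part 1.} Let $z=W(T)/T$, $p=p(z)$ and $x=Q(T)-Tp$. If $p_j=\bar h_j$, then $x_j\le H_j(T)-T\bar h_j\le d_j(T)$. Otherwise $p_j=(\Gamma p+\bar c+z)_j$, and \eqref{eq:balance}, \eqref{eq:E} and $Y\ge\zero$ give $x_j\le(\Gamma x)_j+d_j(T)$. Together these give $(I-\Gamma)x^+\le d(T)$. Multiplying by $M\ge0$ gives $x\le Md(T)$.

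\step{Part 2.} Write $p=p(z)$ and $d=d(t_1)$, and let $d_j^h=\dev_{t_1}(h_j-\bar h_j)$. The static surplus is $\psi=\bar c+z-(I-\Gamma)p\ge\zero$. For $t_0\le t\le t_1$, define the lead over the static schedule and the excess waste by
\[
g(t)=Q(t)-Q(t_0)-(t-t_0)p,\qquad y(t)=Y(t)-Y(t_0)-(t-t_0)\psi .
\]
Subtracting \eqref{eq:balance} at $t_0$ from \eqref{eq:balance} at $t$ and using \eqref{eq:E}, we get
\begin{equation}\label{eq:lead}
g(t)=\Gamma g(t)+\nu(t)-y(t),\qquad\text{where }|\nu(t)|\le2(d-d^h)+\rho\one .
\end{equation}
Let $G_j=\max_{t_0\le t\le t_1}g_j(t)$. Since $g(t_0)=\zero$, we have $G\ge\zero$.

Fix $j$. Let $\tau$ be the last round in $(t_0,t_1]$ with $q_j(\tau)=0$, or $\tau=t_0$ if there is none. The function $Y_j$ is constant on $[\tau,t_1]$, so $y_j(t)\ge y_j(t_1)$ on this interval. By \eqref{eq:lead},
\[
g_j(t)\le(\Gamma G)_j+2(d_j-d_j^h)+\rho-y_j(t_1)\qquad\text{for }\tau\le t\le t_1 .
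\]
If $t_0\le t<\tau$, then $Q_j(\tau)=H_j(\tau)$. As $Q_j(t)\le H_j(t)$ and $p_j\le\bar h_j$,
\[
g_j(t)-g_j(\tau)\le H_j(t)-H_j(\tau)+(\tau-t)\bar h_j\le2d_j^h .
\]
The two cases together give $(I-\Gamma)G\le2d+\rho\one-y(t_1)$. Multiplying by $M$,
\[
My(t_1)\le M(2d+\rho\one)-G\le M(2d+\rho\one).
\]
Finally, \eqref{eq:lead} gives $g(t_1)=M\nu(t_1)-My(t_1)\ge-M(4d+2\rho\one)$. \qed

\step{Remark.} Suppose instead that banks keep unspent cash for later rounds. Then $Y_j(t)\ge0$ is the reserve of bank $j$, and under maximal clearing it is zero whenever $q_j(t)>0$. The proof used only $Y\ge\zero$ and $Y_j(t)\ge Y_j(t_1)$ on $[\tau,t_1]$. Both still hold, so Theorem~\ref{thm:static} holds in that model too.

\subsection{Proofs of Theorems~\ref{thm:regret} and~\ref{thm:discrete}}

\noindent\emph{Estimation.} Let hats refer to the average of the first $t$ rounds, and let $\hat p=\hat p(z)$ be the clearing vector of that network. We have
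\[
|(\hat a_{ij}-\bar a_{ij})\hat p_i|=\frac{\hat p_i}{\hat h_i}\,|\hat\ell_{ij}-\bar a_{ij}\hat h_i|\le\frac{\dev_t(e_{ij})}t .
\]
Hence $|\hat p-\bar h\wedge(\Gamma\hat p+\bar c+z)|\le d(t)/t$, and so $|\hat p-p(z)|\le\Gamma|\hat p-p(z)|+d(t)/t$. It follows that $|\hat p(z)-p(z)|\le Md(t)/t$ for all $z$. Since $z_k$ is optimal for the average network,
\[
\one^\top p(z_k)\ge v^*-\frac{2\|d(2^k)\|}{2^k(1-\beta)} .
\]

\step{Part 1.} Let $T_k=\min\{2^{k+1},T\}$. The intervention $z_k$ is played for at most $2^k$ rounds, all no later than $T_k$. By the last display and Theorem~\ref{thm:static}(2), the reward in these rounds falls short of $v^*$ per round by a total of at most
\begin{equation}\label{eq:epoch}
\big(6\|d(T_k)\|+2\rho n\big)/(1-\beta),
\end{equation}
where $\rho=0$. Since $W(T)/T\in\cZ$ on every trajectory, Theorem~\ref{thm:static}(1) gives
\begin{equation}\label{eq:opt}
\OPT_T\le Tv^*+\|d(T)\|/(1-\beta).
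\end{equation}
The last $T_k$ equals $T$, so summing proves part 1.

\step{Part 2.} We have $\sum_k\sqrt{T_k}\le\big(1+(1-2^{-1/2})^{-1}\big)\sqrt T<4.42\sqrt T$, and $7\cdot4.42<31$. In the two named cases, each of $h_j-\bar h_j$, $c_j-\bar c_j$ and $e_{ij}$ has stationary mean zero. Doob's $L^2$ inequality, combined with Lemma~\ref{lem:martingale} for chains, gives $\sigma<\infty$.

\step{Part 3.} A finite chain enters one of finitely many recurrent classes at a time with finite mean. Part 1 holds path by path, so we may take the mean network of that class as the reference. The rounds before entry add at most a constant times the entry time to $\|d\|$. After entry, the bound from part 2 applies by the strong Markov property. Thus $\E\|d(t)\|=O(\sqrt t)$.

\step{Discrete interventions.} Given $z=z_k$, index its rounds by $t\in[2^k]$ and consider the constraints
\[
0\le Z_i(t)\le L_i,\qquad\lfloor tz_i\rfloor\le\sum_{s\le t}Z_i(s)\le\lceil tz_i\rceil,\qquad\sum_iZ_i(t)\le B .
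\]
They are satisfied by $Z(t)=z$. The supports of the first two kinds of constraints form a laminar family, and so do those of the third kind. The incidence matrix of a union of two laminar families is totally unimodular \cite[Chapter~41]{Sch03}. So there is an integral solution, and linear programming finds one. Playing it gives \eqref{eq:epoch} with $\rho=1$, and there are at most $1+\log_2T$ values of $k$. \qed

\subsection{Proof of Theorem~\ref{thm:integral}}

Let $F_{ij}(t)$ be the cumulative fractional payment on link $(i,j)$, interpolated linearly between rounds. The $k$-th unit of the link is \emph{released} at the first real time at which $F_{ij}$ reaches $k$. In round $t$, bank $i$ starts with $c_i(t)+Z_i(t)$ coins. As long as some bank holds a coin and has an unpaid unit released by time $t$, it pays its earliest released unpaid unit, and the coin passes to the creditor. This process is finite, and parts 1 and 2 hold by construction.

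Let $\delta_{ij}(t)\ge0$ be the difference on link $(i,j)$, and let $m_j$ be the number of links out of $j$. Put $u_j(t)=\sum_{k\ge0}\delta_{jk}(t)-\sum_i\delta_{ij}(t)$. If $j$ ends round $t$ with all its released units paid, then $u_j(t)\le m_j$. Otherwise it has spent every coin. Its net integral outflow in that round is then $c_j(t)+Z_j(t)$, which by \eqref{eq:feasible} is at least its net fractional outflow. So $u_j(t)\le u_j(t-1)$. By induction, $u_j(t)\le m_j$ for all $t$. Summing over $j$ cancels the internal links and gives $\sum_j\delta_{j0}(t)\le m$.

Let $t_i\le t$ be the earliest release time of a unit of bank $i$ that is released but unpaid after round $t$, or $t_i=t$ if there is none. Every paid unit was released by $t_i$, and every unit released strictly before $t_i$ is paid. Writing $\phi_{ij}=F_{ij}(t)-F_{ij}(t_i)$, we get $\phi_{ij}\le\delta_{ij}(t)\le\phi_{ij}+1$. At least a share $1-\beta_{\max}$ of every fractional payment is external, so $\phi_{i0}\ge(1-\beta_{\max})\sum_{j\ge0}\phi_{ij}$. Therefore
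\[
\sum_{i,j}\delta_{ij}(t)\le m+\frac{\sum_i\delta_{i0}(t)}{1-\beta_{\max}}\le\frac{2m}{1-\beta_{\max}}.
\]
This proves part 3. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

We use a small parameter $\varepsilon\in(0,1)$. The letter $\kappa$ denotes constants that may grow from line to line and depend on the instance, but not on $\varepsilon$ or $T$. We require $\kappa\varepsilon$ to be small finitely many times, so a valid $\varepsilon$ can be fixed independently of $T$.

\step{Step 1: Noise.} Let $\xi(t)$ be the vector that lists $h(t)-\bar h$, $c(t)-\bar c$, all $e_{ij}(t)$, and $Z(t)-z'(t)$. With discrete controls, $Z(t)$ lies in $\cZ_d$ and has conditional mean $z'(t)$. By Lemma~\ref{lem:martingale}, the partial sums of each coordinate of $\xi$ are within a constant of a martingale with bounded increments. Define
\[
\omega(t)=\max_{0\le\tau\le\tau'\le t}\Big(\Big\|\sum_{\tau<s\le\tau'}\xi(s)\Big\|-\varepsilon(t-\tau)\Big)\ge0 .
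\]
Then $\omega(\tau)\le\omega(t)+\varepsilon(t-\tau)$ for $\tau\le t$. The maximal Azuma--Hoeffding inequality and a union bound over $k=t-\tau$ give, for $y\ge0$,
\begin{equation}\label{eq:tail}
\mathbb P[\omega(t)>y]\le\sum_{k\ge1}\kappa\exp\Big(-\frac{(\varepsilon k+y)^2}{\kappa k}\Big)\le\kappa_\varepsilon\exp(-y/\kappa_\varepsilon),
\end{equation}
where $\kappa_\varepsilon$ does not depend on $t$ or $T$.

Let $u(t)=\sum_{i\in\cS\cup\cR}q_i(t)$, and let $h_{\min}>0$ be the least possible value of any $h_i(t)$. Lemma~\ref{lem:suffix} gives $\sum_\tau\pi_\tau(t-\tau)\le q_i(t)/h_{\min}$, so \eqref{eq:r} gives $|r_{ij}(t)|\le\omega(t)+\varepsilon q_i(t)/h_{\min}$. By Assumption~\ref{as:fixed}, $r_{ij}(t)=0$ for $i\in\cD$. Thus
\begin{equation}\label{eq:rbound}
\|r(t)\|\le\kappa\big(\omega(t)+\varepsilon u(t)\big).
\end{equation}
This holds, with the same $\omega$, for every feasible trajectory on the same sample path.

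\step{Step 2: The virtual arrears follow the target.} The pair $(\alpha,\mu)$ is dual optimal for each program that the algorithm solves. Let $\psi'(t)=\bar c+z'(t)-(I-\Gamma)p'(t)$. Feasibility and complementary slackness give
\[
p'=h'\text{ on }\cS\cup\cR,\qquad p'\le\bar h-\eta\one\text{ on }\cD,\qquad\psi'=\zero\text{ on }\cN,\qquad\psi'\ge\eta\one\text{ on }\cS,
\]
and $\mu^\top z'(t)=\max_{z\in\cZ}\mu^\top z$. Since $Z(t)\in\cZ$ has conditional mean $z'(t)$, it also attains this maximum almost surely.

We have $f(t)=(I-\Gamma)(\bar h-p'(t))-\psi'(t)$, up to a fixed linear function of $\xi(t)$. Extend $x$ to $\cS$ by $x_\cS(t)=\sum_{s\le t}f_\cS(s)+\Gamma_{\cS\cN}x_\cN(t)$. The vector $\bar h-p'(t)$ vanishes on $\cS$. So, again up to a fixed linear function of $\xi(t)$,
\[
x_\cN(t)-x_\cN(t-1)=(\bar h-p'(t))_\cN,\qquad x_\cS(t)-x_\cS(t-1)=-\psi'_\cS(t).
\]
We call these terms the drift. For small $\varepsilon$, the omitted noise sums over $(\tau,t]$ to at most $\kappa\omega(t)+\frac\eta2(t-\tau)$ in absolute value, in each coordinate. We claim that
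\begin{align}
x_j(t)-x_j(\tau)&\le\kappa\omega(t)-\tfrac\eta2(t-\tau)&&(j\in\cS,\ \tau\le t),\label{eq:xS}\\
x_j(t)&\ge\varphi(t)-\kappa\omega(t)&&(j\in\cD),\label{eq:xD}\\
|x_j(t)-\varphi(t)|&\le2\eta+\kappa\omega(t)&&(j\in\cR).\label{eq:xR}
\end{align}
The first two hold because the drift is at most $-\eta$ on $\cS$ and at least $\eta$ on $\cD$. For the third, suppose $x_j(t)>\varphi(t)$, and let $\tau<t$ be the last time with $x_j(\tau)\le\varphi(\tau)$. The drift is $\eta$ in round $\tau+1$ and $-\eta$ in rounds $\tau+2,\dots,t$. The target moves by at most $\eta/2$ per round. Hence
\[
x_j(t)-\varphi(t)\le\tfrac{3\eta}2-\tfrac\eta2(t-\tau-1)+\kappa\omega(t)+\tfrac\eta2(t-\tau)=2\eta+\kappa\omega(t).
\]
The case $x_j(t)\le\varphi(t)$ is symmetric, with $\tau$ the last earlier time at which $x_j>\varphi$, or $\tau=0$ if there is none.

\step{Step 3: The true arrears.} By the definition of $Y$, the net debt of bank $j$ is $q_j(t)-\sum_iq_{ij}(t)=\sum_{s\le t}f_j(s)+Y_j(t)$. In vector form, $(I-\Gamma)q(t)=\sum_{s\le t}f(s)+Y(t)+r(t)$. Put
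\[
M'=(I-\Gamma_{\cN\cN})^{-1}\ge I,\qquad\hat\Gamma=\Gamma_{\cS\cS}+\Gamma_{\cS\cN}M'\Gamma_{\cN\cS}\ge0 ,
\]
with inequalities entry-wise. Solve the rows in $\cN$ for $q_\cN$ and substitute into the rows in $\cS$. At every time,
\begin{align}
q_\cN&=x_\cN+M'\big(Y_\cN+\Gamma_{\cN\cS}q_\cS+r_\cN\big),\label{eq:qN}\\
(I-\hat\Gamma)q_\cS&=x_\cS+Y_\cS+r_\cS+\Gamma_{\cS\cN}M'(Y_\cN+r_\cN).\label{eq:qS}
\end{align}
The matrix $I-\hat\Gamma$ is a Schur complement of $I-\Gamma$, so its inverse is $M_{\cS\cS}\ge0$.

Fix $j\in\cS$ and $t$, and let $\tau\in[0,t]$ be the last time with $q_j(\tau)=0$. The left side of row $j$ of \eqref{eq:qS} is non-positive at $\tau$, and $Y_j(t)=Y_j(\tau)$. Payments per round are bounded, so $u(\tau)\le u(t)+\kappa(t-\tau)$. With \eqref{eq:rbound}, this gives
\[
\|r(\tau)\|+\|r(t)\|\le\kappa\big(\omega(t)+\varepsilon u(t)+\varepsilon(t-\tau)\big).
\]
Subtract row $j$ of \eqref{eq:qS} at $\tau$ from the same row at $t$, and use \eqref{eq:xS}:
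\[
\big((I-\hat\Gamma)q_\cS(t)\big)_j\le\kappa\big(\omega(t)+\varepsilon u(t)+\|Y_\cN(t)\|\big)-\big(\tfrac\eta2-\kappa\varepsilon\big)(t-\tau).
\]
For small $\varepsilon$ the last term can be dropped. Multiplying by $M_{\cS\cS}$ gives $\|q_\cS(t)\|\le\kappa(\omega(t)+\varepsilon u(t)+\|Y_\cN(t)\|)$. Now bound $q_\cR$ by \eqref{eq:qN}, \eqref{eq:xR} and \eqref{eq:rbound}, add the two bounds, and move $\kappa\varepsilon u(t)$ to the left. The result is
\begin{equation}\label{eq:u}
u(t)\le\kappa\big(1+\varphi(t)+\omega(t)+\|Y_\cN(t)\|\big).
\end{equation}

\step{Step 4: Little cash is wasted in $\cN$.} Let $j\in\cN$, and let $t\in[0,T]$ be any time with $q_j(t)=0$. Since $M'\ge I$, equation \eqref{eq:qN} gives $Y_j(t)\le-x_j(t)+\kappa\|r(t)\|$. By \eqref{eq:xD}, \eqref{eq:xR}, \eqref{eq:rbound} and \eqref{eq:u}, for small $\varepsilon$,
\begin{equation}\label{eq:waste}
Y_j(t)\le\kappa\big(1+\omega(t)\big)-\frac{\varphi(t)}2+\frac{\|Y_\cN(T)\|}{2n}.
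\end{equation}
At the last such time, $Y_j(t)=Y_j(T)$. Summing over $j$ gives
\[
\|Y_\cN(T)\|\le2n\sum_{t=0}^T\big(\kappa(1+\omega(t))-\varphi(t)/2\big)^+ .
\]
By \eqref{eq:tail}, the expectation of the $t$-th term decays exponentially in $\min\{t,T-t\}$. Hence $\E\|Y_\cN(T)\|=O(1)$. Since $\varphi(T)=0$, \eqref{eq:u} gives $\E[u(T)]=O(1)$.

Inequality \eqref{eq:waste} also shows that $q_j(t)=0$ forces $\varphi(t)\le\kappa(1+\omega(t))$ or $\varphi(t)\le\kappa\|Y_\cN(T)\|$. So the expected number of such rounds is $O(1)$.

\step{Step 5: Comparison with the benchmark.} We have $\one^\top=\alpha^\top+\mu^\top(I-\Gamma)$. By \eqref{eq:balance} and $Q=H-q$, every feasible trajectory satisfies
\[
\one^\top Q(T)=V_0+\mu^\top W(T)-\mu^\top Y(T)-\alpha^\top q(T)-\mu^\top r(T),
\]
where $V_0=\alpha^\top H(T)+\mu^\top C(T)+\sum_{i,j}\mu_j\sum_{s\le T}e_{ij}(s)$ depends only on the sample path. Put $V_1=V_0+T\max_{z\in\cZ}\mu^\top z$.

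The vector $\alpha$ is positive on $\cS\cup\cR$. For small $\varepsilon$, \eqref{eq:rbound} therefore gives $\alpha^\top q(T)+\mu^\top r(T)\ge-\kappa\omega(T)$ on every trajectory. Thus $\OPT_T\le V_1+\kappa\omega(T)$. The algorithm maximizes $\mu^\top Z(t)$ in each round, while $\mu_\cS=\zero$ and $\alpha_\cD=\zero$. Its reward is therefore at least $V_1-\kappa(\|Y_\cN(T)\|+u(T)+\omega(T))$. Taking expectations and using Step 4 and \eqref{eq:tail} gives $\E[\Reg_T]=O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs. Quantities that are not specified are zero.

\step{Part 1.} Let $B=0$. Bank 1 has $b_1=\ell_{12}=1$ and $c_1=4$. Bank 2 has $\ell_{23}(t)=1+\zeta_t$ and $b_2(t)=2-\zeta_t$. Banks 3 and 4 have $b_3=b_4=3$ and $\ell_{34}=\ell_{43}=3\beta/(1-\beta)$. The mean network has connectivity $\beta$. Also $\|d(t)\|=\dev_t(\zeta)$, so $\sigma\le2$ by Doob's inequality.

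If bank 3 receives $y\le2$ from bank 2 in a round, then banks 3 and 4 stay in default. Clearing maximally, they pay $y/(1-\beta^2)$ and $\beta y/(1-\beta^2)$, for a total of $y/(1-\beta)$. In the mean network, bank 1 has a strict surplus and the other banks are strictly in default. This persists under small changes of $(h,c)$, so Assumption~\ref{as:nondeg} holds.

We compare two trajectories. Under maximal clearing, banks 1 and 2 pay $2$ and $1$ per round, and $P_2(t)=2t+1$. In the second trajectory, they pay nothing up to round $T/2$, and then $4$ and $2$ per round. This is feasible, and $P_2(t)=t+T+2$ for $t>T/2$. In both trajectories banks 1 and 2 pay $2T$ and $T$ in total.

Let $w(s)$ and $w'(s)$ be the fractions of bank 2's round-$s$ debt that are unpaid at $T$ in the first and second trajectory. Since $h_2=3$ and $q_2(T)=2T$ in both, $\sum_sw(s)=\sum_sw'(s)$. The second reward therefore exceeds the first by $X/(1-\beta)$, where $X=\sum_s(w(s)-w'(s))\zeta_s$. For $s\le T/4$,
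\begin{align*}
w(s)&=\prod_{t=s}^T\frac{2t}{2t+1}\le\prod_{t=s}^T\sqrt{\frac t{t+1}}=\sqrt{\frac s{T+1}}\le\frac12,\\
w'(s)&=\prod_{t=T/2+1}^T\frac{t+T}{t+T+2}=\frac{(3T/2+1)(3T/2+2)}{(2T+1)(2T+2)}\ge\frac9{16}.
\end{align*}
So $(\E X^2)^{1/2}\ge\sqrt T/32$. Since $\E X^4\le3(\E X^2)^2$, H\"older's inequality gives $\E|X|\ge(\E X^2/3)^{1/2}$. By symmetry, $\E X^+\ge\sqrt T/(64\sqrt3)\ge\sqrt T/111$. The first trajectory is the only one with maximal clearing, so $\OPT_T-\OPT_T^{\rm mc}\ge X^+/(1-\beta)$.

\step{Part 2.} Let $B=3$ and $L=(3,3,0,0,0)$. Set
\[
b_1=\ell_{13}=\ell_{14}=2,\quad b_2=5,\quad\ell_{25}=b_5=1,\quad b_3(t)=1+\zeta_t/2,\quad b_4(t)=1-\zeta_t/2 .
\]
All proportions are fixed. Banks 1, 2 and 5 always spend everything they receive. Let $S_t=\frac12\sum_{s\le t}\zeta_s$ and $X_t=t-W_1(t)/3$, and note that $X_t$ is non-decreasing. Banks 3 and 4 have each received $t-X_t$ by time $t$. The unspent cash of such a bank is the largest excess so far of its cumulative receipts over its cumulative liabilities, so
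\[
Y_3(T)=\max_{0\le t\le T}(-S_t-X_t),\qquad Y_4(T)=\max_{0\le t\le T}(S_t-X_t).
\]
Banks 2 and 5 together pay $\frac76W_2(T)\le\frac72X_T$. The reward is thus at most $5T-J$, where
\[
J=\tfrac32X_T+Y_3(T)+Y_4(T),
\]
with equality if the whole budget is always spent. Let $a=\max_{0\le t\le T}S_t$, $a'=\max_{0\le t\le T}(-S_t)$ and $k=\min\{a,a'\}$. In hindsight one can choose $X_t=\min\{t,k\}$. Since $|S_t|\le t$, this gives $J\le a+a'-k/2$.

Now fix a policy. Let $t_0=\lfloor T/2\rfloor$ and $x=X_{t_0}$. Consider three events.
\begin{compactitem}
\item $\mathcal E_0$: up to time $t_0$, the walk $S$ reaches $2\sqrt T$ and stays above $-\sqrt T$, and $|S_{t_0}|\le\sqrt T/2$.
\item $\mathcal E_1$: after $t_0$, $|S_t-S_{t_0}|\le\sqrt T/2$ throughout.
\item $\mathcal E_2$: after $t_0$, $S_t-S_{t_0}$ stays below $\sqrt T$ and reaches $-3\sqrt T$.
\end{compactitem}
By Donsker's theorem, each has probability at least some $\gamma>0$ for all large $T$. The events $\mathcal E_1$ and $\mathcal E_2$ are disjoint and are independent of $(\mathcal E_0,x)$. On $\mathcal E_0\cap(\mathcal E_1\cup\mathcal E_2)$ the maximum $a$ is attained by time $t_0$, so $Y_4(T)\ge a-x$.

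On $\mathcal E_0\cap\mathcal E_1$, the policy has $J\ge a+x/2$, while $k=a'\le\sqrt T$. It loses at least $(x-\sqrt T)/2$ against $\OPT^{\rm mc}_T$. On $\mathcal E_0\cap\mathcal E_2$, the bound $Y_3(T)\ge a'-X_T$ gives $J\ge a+a'-x/2$, while $k\ge2\sqrt T$. The policy loses at least $\sqrt T-x/2$. The two bounds add up to $\sqrt T/2$, and the loss is never negative. The expected loss is therefore at least $\gamma^2\sqrt T/2$. \qed

\subsection{Proof of Theorem~\ref{thm:myopic}}

\noindent\emph{The guarantee.} Almost surely $\|d(T)\|=o(T)$. Fix such a path and put $\Lambda=\sqrt{T(1+\|d(T)\|)}$. Then $\Lambda\to\infty$, $\Lambda=o(T)$ and $\|d(T)\|=o(\Lambda)$. Let $\tau_j$ be the last time in $[0,T]$ with $q_j(\tau_j)\le\Lambda$ under the myopic policy. The sets $K_t=\{j:\tau_j<t\}$ grow with $t$.

Let $\mu(t)$ equal $(I-\bar A_{K_tK_t})^{-1}\one$ on $K_t$ and zero elsewhere, and let $\alpha(t)=\one-(I-\bar A)\mu(t)$. Expanding the inverse as a series shows that $\mu(t)$ is non-decreasing in $t$ and at most $\one/(1-\beta)$. For $t\le\tau_j$, the weight $\alpha_j(t)=1+(\bar A\mu(t))_j$ is thus non-decreasing and bounded. For $t>\tau_j$ it is zero. Each pair $(\alpha(t),\mu(t))$ is feasible in \eqref{eq:dual}, so
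\begin{equation}\label{eq:half}
Tv^*\le\sum_t\max_{z\in\cZ}\mu(t)^\top z+\sum_t\big(\alpha(t)^\top\bar h+\mu(t)^\top\bar c\big).
\end{equation}
We show that each of the two sums is at most $\one^\top Q(T)+o(T)$.

For the first, let $i\in K_t$. Then $P_i(t)\ge q_i(t)>\Lambda$, and by \eqref{eq:r},
\[
|a_{ij}(t)-\bar a_{ij}|=|r_{ij}(t)|/q_i(t)\le2\|d(T)\|/\Lambda=o(1).
\]
Payments per round are bounded. So for large $T$, the banks in $K_t$ would spend all their cash in round $t$ under any intervention $z\in\cZ$. Their payments would total at least $\one^\top(I-A_{K_tK_t}(t)^\top)^{-1}z_{K_t}\ge\mu(t)^\top z-o(1)$, uniformly in $t$ and $z$. The myopic choice does at least as well.

For the second, write $\one^\top\til P(t)=\alpha(t)^\top\til P(t)+\mu(t)^\top(I-\Gamma)\til P(t)$. The horizon splits into at most $n+1$ intervals on which $K_t$ is constant. On each, $Y_j$ does not increase for $j\in K_t$. So \eqref{eq:balance} and \eqref{eq:E} give
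\[
\sum_t\mu(t)^\top(I-\Gamma)\til P(t)\ge\sum_t\mu(t)^\top\bar c-o(T).
\]
For $0\le t\le\tau_j$ we have $\sum_{t<s\le\tau_j}(\til P_j(s)-\bar h_j)\ge-2d_j(T)-\Lambda$, because $q_j(t)\ge0$ and $q_j(\tau_j)\le\Lambda$. The sequence $\alpha_j(\cdot)$ is a non-negative combination, of bounded total weight, of the indicators of the intervals $(t,\tau_j]$. Hence $\sum_t\alpha(t)^\top\til P(t)\ge\sum_t\alpha(t)^\top\bar h-o(T)$.

By \eqref{eq:half} and \eqref{eq:opt}, we conclude that $2\cdot\one^\top Q(T)\ge\OPT_T-o(T)$.

\step{Tightness.} Fix $\delta\in(0,1)$ and $k\ge2$. Let $B=1$, $L=\one$, $\ell_{12}=\delta$, $b_1=1-\delta$ and $b_2=2$. Bank 2 has no cash and no internal liabilities. Independently in each round, $c_1(t)=k$ with probability $1/k$, and $c_1(t)=0$ otherwise.

Suppose that bank 1 has no arrears. If $c_1(t)=0$, a unit of budget yields $1+\delta$ at bank 1 and $1$ at bank 2. The myopic policy gives everything to bank 1 and earns $1+\delta$. If $c_1(t)=k$, it gives everything to bank 2 and earns $2+\delta$. In both cases bank 1 again has no arrears. The long-run reward per round is therefore $1+\delta+1/k$.

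In the mean network, $z=(0,1)$ has $p(z)=(1,1+\delta)$. By Theorem~\ref{thm:static}, this constant intervention earns $2+\delta$ per round in the long run. The ratio tends to $1/2$ as $\delta\to0$ and $k\to\infty$. \qed

\end{document}
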